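# Three-Part Coordinates on the Simplex: An Equivalence Theorem for Cellwise Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cellwise outliers in compositional data are held to differ in kind from Euclidean ones, because log-ratios spread one corrupted part over many coordinates. We show that this spreading is avoidable once exact isometry is relaxed. For every number of parts $D$ there are $D-1$ log-ratio coordinates such that each coordinate involves at most three parts, each part enters at most three coordinates, and the Aitchison distance is preserved up to an absolute constant. Neither three can be replaced by two. Consequently, estimation under worst-case cellwise contamination on the simplex and in $\mathbb R^{D-1}$ reduce to each other, for every sample size and dimension, with the contamination rate multiplied by three and the conditioning by a constant. We also determine the price of approaching isometry: distortion $1+\eta$ requires, and can be achieved with, $\eta^{-1-o(1)}$ parts per coordinate, uniformly in $D$. Finally, for Gaussian log-ratios in high dimension, a randomised transformation turns independent multiplicative contamination of parts into independently placed Euclidean outliers at asymptotically the same rate.

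*MSC 2020:* 62F35, 62C20, 62H12, 05C48

## 1 Introduction

Take a metabolomic study with $D=400$ compounds, in which one measurement in a hundred is grossly wrong. The data are compositional, so they are expressed in isometric log-ratio (ilr) coordinates (Aitchison 1986; Egozcue et al. 2003). The first balance of a sequential binary partition involves all the parts, and randomly placed errors spoil it in about $98\%$ of the samples. A cellwise-robust method that treats this coordinate as an ordinary variable has almost no clean values to work with.

Templ (2026) develops the theory of this effect. He proves that independent contamination of parts does not become independent contamination of ilr coordinates. He argues further that no fixed log-ratio basis can localise the damage, so that the effect is intrinsic to compositions. Behind this lies a basic question. Does the simplex need its own theory of cellwise robustness, or can the Euclidean theory (Alqallaf et al. 2009; Hubert, Raymaekers and Rousseeuw 2026) be carried over?

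**Sparsity and geometry.** A transformation that carries the theory over needs two properties.

*(a) Sparsity.* A small fraction of corrupted cells must remain a small fraction in every variable.

*(b) Bounded distortion.* Distances must be preserved up to a factor independent of $D$. Otherwise a well-conditioned covariance matrix becomes ill-conditioned, and error bounds lose their meaning.

The familiar systems have only one of the two. All ilr bases, including the tree-structured ones of Yamada et al. (2026), have (b). Bases of pairwise log-ratios, advocated by Greenacre et al. (2023), have (a). We show that neither family can have both, but that three-part log-ratios can.

Cellwise methods for compositions have been proposed by Walach et al. (2020) and Rieser, Fačevicová and Filzmoser (2023), without a general transfer principle. The closest mathematical work is in sparse linear algebra. By Cheon and Shader (2000), an ilr basis has at least order $D\log D$ nonzero coefficients. The spectral sparsifiers of Batson, Spielman and Srivastava (2012) attain distortion $1+\eta$ with a redundant family of $O(D/\eta^2)$ pairwise log-ratios, and this order is optimal for such families (Srivastava and Trevisan 2018). Closest of all is the sparsified Cholesky factorisation of Lee, Peng and Spielman (2015). Applied to the centring matrix, it gives a basis with bounded distortion and $O(D)$ nonzero coefficients in total. That bounds the *average* number of parts per coordinate, whereas breakdown is decided by the worst coordinate. Our constructions share with theirs the use of levels of geometrically varying size.

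We establish three groups of results.

(i) **Three-part coordinates** (Section 3). There is a coordinate system with at most three parts per coordinate, at most three coordinates per part, and distortion at most $144$ (Theorem 3.1). If either three is replaced by two, the distortion is at least of order $\sqrt D$ (Proposition 3.2). With larger bounds, still independent of $D$, the distortion can be made arbitrarily close to one (Theorem 3.3).

(ii) **The price of isometry** (Section 4). The least number of parts per coordinate that permits distortion $1+\eta$ in every dimension is $\eta^{-1-o(1)}$ (Theorem 4.1). The exponent is half that of spectral sparsification.

(iii) **Equivalence with Euclidean contamination** (Section 5). The compositional and Euclidean problems reduce to each other (Theorem 5.1). Estimators, breakdown guarantees and minimax lower bounds transfer with absolute constants (Corollary 5.2). For Gaussian log-ratios under Templ's own contamination model, a randomised reduction changes the contamination rate and the covariance by amounts that vanish in high dimension (Theorem 5.4).

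Section 2 fixes the definitions, and Section 6 discusses the limitations.

## 2 Coordinates and contamination on the simplex

Let $\mathcal S^D$ be the simplex of positive $D$-part compositions, $D\ge2$, and let $\mathcal C$ denote closure. Write $H=I-D^{-1}\mathbf 1\mathbf 1^\top$ and $\operatorname{clr}(x)=H\ln x$. The Aitchison distance is $\|\operatorname{clr}(x)-\operatorname{clr}(x')\|$. For each $h\ge1$ fix a matrix $V_h$ whose $h-1$ columns are an orthonormal basis of the zero-sum vectors of $\mathbb R^h$, and put $\operatorname{ilr}(x)=V_D^\top\ln x$. Unmarked matrix norms are operator norms.

### 2.1 Width, load and distortion

**Definition 2.1 (Coordinate system).** A *coordinate system* is a matrix $A\in\mathbb R^{(D-1)\times D}$ with kernel $\operatorname{span}(\mathbf 1)$. The coordinates of $x$ are $A\ln x$.

- The *width* $s(A)$ is the largest number of nonzero entries in a row.
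- The *load* $\ell(A)$ is the largest number of nonzero entries in a column.
- The *distortion* is $\kappa(A)=\sigma_{\max}/\sigma_{\min}$, the ratio of the largest to the smallest of the $D-1$ singular values.

Thus $\sigma_{\min}\|Hy\|\le\|Ay\|\le\sigma_{\max}\|Hy\|$ for all $y$. Up to a scalar, the ilr systems are those with $\kappa=1$. For $D\ge3$, the additive log-ratio has width $2$, load $D-1$ and distortion $\sqrt D$.

*Remark 2.2 (Nonlinear coordinates).* The three quantities make sense for any bi-Lipschitz map $\Phi:\mathcal S^D\to\mathbb R^{D-1}$, if a coordinate is said to involve a part when rescaling that part can change it. By Rademacher's theorem, $y\mapsto\Phi(\mathcal Ce^y)$ is differentiable at some point. Its Jacobian there is a coordinate system with no larger width, load or distortion. Our lower bounds therefore cover nonlinear coordinates too.

### 2.2 Cellwise contamination models

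**Definition 2.3 (Contamination models).** A *contamination* of a clean data matrix with $n$ rows consists of a pattern $B_{ij}\in\{0,1\}$ and additive errors $e_{ij}$ that vanish where $B_{ij}=0$. The errors may depend on the data and the pattern. For compositions they are added to $\ln x_{ij}$, and the rows are then closed. We consider three models.

- $\mathrm W(\varepsilon)$, *worst case*. Each column has at most $\varepsilon n$ marked cells, chosen with knowledge of the data.
- $\mathrm I(\varepsilon)$, *independent*. The $B_{ij}$ are independent of each other and of the clean data, and $\Pr(B_{ij}=1)\le\varepsilon$.
- $\mathrm M(\varepsilon)$, *multiplicative*. This is $\mathrm I(\varepsilon)$ with $\Pr(B_{ij}=1)=\varepsilon$, where the errors in marked cells are drawn from one distribution, independently of everything else.

A map applied row by row *carries* one model into another if it sends each contaminated sample of the first model to a contamination, in the second, of the image of the clean sample. Extra randomness may be used to define the new pattern.

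Model W underlies the cellwise breakdown values of Raymaekers and Rousseeuw (2024), and is the value-fraction adversary of Liu et al. (2021). Model I is that of Alqallaf et al. (2009) with unrestricted outlying values. Model M is Definition 2.5 of Templ (2026).

### 2.3 Results quoted from the literature

**Lemma 2.4 (Marcus, Spielman and Srivastava 2018).** *For all $n\ge1$ and $d\ge3$ there are $n\times n$ permutation matrices $S_1,\dots,S_d$ whose average $P$ satisfies*
$$\|Py\|\le\frac{2\sqrt{d-1}}{d}\|y\|\le\frac2{\sqrt d}\|y\|\qquad\text{for all }y\perp\mathbf 1.$$

Such matrices can be found in polynomial time (Cohen 2016).

**Lemma 2.5 (Hanselka 2017, Theorem 1).** *Let $\chi\in\mathbb R[w,t]$ be monic in $t$, and suppose that $\chi(w,\cdot)$ has only real roots for every real $w$. Then $\chi=\det(tI+R(w))$ for a symmetric matrix $R$ over $\mathbb R[w]$.*

**Lemma 2.6 (Hanselka and Sinn 2019, Corollary 2.7).** *Let $Q$ be a symmetric matrix over $\mathbb R[w]$ that is positive semidefinite for all real $w$. If $\det Q$ is a nonzero square in $\mathbb R[w]$, then $Q=F^\top F$ for a square matrix $F$ over $\mathbb R[w]$.*

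## 3 Localising contamination with sparse coordinates

### 3.1 Three-part coordinates

We arrange the parts in layers of growing size and compare each part with one or two parts of the preceding layer. Differences within a layer will be controlled by the earlier layers, and the mean of a layer by the later ones.

**Theorem 3.1 (Three-part coordinates).** *For every $D\ge2$ there is a coordinate system with*
$$s(A)\le3,\qquad \ell(A)\le3,\qquad\kappa(A)\le144.$$
*Each of its coordinates has the form $\ln(x_a/x_b)$ or $\ln(x_a/\sqrt{x_bx_c})$.*

*Proof.* *Step 1: Maps between layers.* Put $n_t=2^{\lceil t/5\rceil}$ for $t\ge0$. We define maps $T_t:\mathbb R^{n_{t-1}}\to\mathbb R^{n_t}$ in stages of five, stage $q\ge1$ consisting of $T_{5q-4},\dots,T_{5q}$.

For $q\le4$, the first map is $y\mapsto(y,y)$, and we index its output by $\{0,1\}^q$. For $i=1,\dots,4$, the $i$th of the remaining maps averages over bit $i$ if $i\le q$, and is the identity otherwise. Such a stage sends every zero-sum vector to zero.

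For $q\ge5$, split the input into sixteen blocks $y^c\in\mathbb R^{2^{q-5}}$, indexed by $c\in\{0,1\}^4$. Take permutation matrices $S_c$ from Lemma 2.4 with $d=16$, and let $P$ be their average. The first map replaces block $y^c$ by $(S_cy^c,S_cy^c)$. The $i$th of the remaining maps replaces block $c$ by the average of blocks $c$ and $c'$, where $c'$ differs from $c$ in bit $i$ only. The resulting blocks are the input blocks of the next stage.

Every $T_t$ sends $\mathbf 1$ to $\mathbf 1$ and zero-sum vectors to zero-sum vectors. Each row has one entry $1$ or two entries $1/2$, and each column has at most two nonzero entries. The first map of a stage has norm $\sqrt2$, and the others have norm $1$.

*Step 2: Long products contract.* After a complete stage $q\ge4$, all sixteen blocks equal one vector $v$. The next stage replaces $v$ by $(Pv,Pv)$. If $v$ sums to zero, this multiplies the norm by at most $\sqrt2\cdot\frac12=2^{-1/2}$.

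Consider a product of $j$ consecutive maps acting on zero-sum vectors. It contains at least $\lfloor(j-4)/5\rfloor$ complete stages. The maps preceding its first doubling have norm $1$. The first complete stage and an unfinished last stage each contribute at most $\sqrt2$. Every other complete stage contributes at most $2^{-1/2}$. The product therefore has norm at most $\omega_j$, where
$$\omega_j=2\quad(0\le j\le8),\qquad\omega_j=2^{\,1-\lfloor(j-9)/5\rfloor/2}\quad(j\ge9).$$
These numbers satisfy
$$\sum_{j\ge0}\omega_j<53,\qquad\sum_{j\ge0}\omega_j^2=76,\qquad\sqrt{n_t/n_{t+j}}\le\omega_j.\tag{1}$$

*Step 3: The coordinates.* Fill layers $0,1,\dots,R$, of sizes $n_0,\dots,n_R$, with parts. The fewer than $n_{R+1}$ parts left over form an incomplete layer $R+1$. Let $y_t$ be the restriction of $y=\ln x$ to layer $t$, and define $z=Ay$ by
$$z_t=y_t-T_ty_{t-1},\qquad t=1,\dots,R+1,$$
keeping in the last layer only the rows of existing parts. Every part except the one in layer $0$ contributes one coordinate, so there are $D-1$. By Step 1 they have the stated form, width and load. Moreover $A\mathbf 1=0$ and $\|A\|\le1+\sqrt2$.

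*Step 4: The smallest singular value.* For $t\le R$ write $y_t=\bar y_t\mathbf 1+y_t^\circ$ with $y_t^\circ\perp\mathbf 1$, and likewise for $z_t$. Then
$$y_t^\circ=T_ty_{t-1}^\circ+z_t^\circ,\qquad y_0^\circ=0,\qquad\bar z_t=\bar y_t-\bar y_{t-1}.$$
Solving the first recursion forwards and the last one backwards gives
$$\|y_t^\circ\|\le\sum_{1\le u\le t}\omega_{t-u}\|z_u^\circ\|,\qquad
\sqrt{n_t}\,|\bar y_t-\bar y_R|\le\sum_{t<u\le R}\omega_{u-t}\sqrt{n_u}\,|\bar z_u|.$$
By Young's convolution inequality and (1),
$$\sum_{t=0}^R\|y_t-\bar y_R\mathbf 1\|^2\le53^2\sum_{t=1}^R\|z_t\|^2.$$
For the incomplete layer, the Cauchy–Schwarz inequality and (1) give
$$\|y_{R+1}-\bar y_R\mathbf 1\|^2\le2\|z_{R+1}\|^2+4\|y_R^\circ\|^2\le2\|z_{R+1}\|^2+304\sum_{t=1}^R\|z_t\|^2.$$
Since $53^2+304<56^2$, we obtain $\|Hy\|\le\|y-\bar y_R\mathbf 1\|\le56\|Ay\|$. Hence $A$ is a coordinate system, and $\kappa(A)\le56(1+\sqrt2)<144$. ∎

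### 3.2 Tightness of the number three

**Proposition 3.2 (Two is not enough).** *If $s(A)\le2$, then $\kappa(A)^2\ge D/2$. If $\ell(A)\le2$, then $\kappa(A)^2\ge2(D-6)/9$.*

*Proof.* A row with two nonzero entries has entries $c$ and $-c$, and we regard it as an edge between two parts. The rows are linearly independent, so these edges form a forest. The indicator $y$ of a set of $m$ parts has $\|Hy\|^2=m(1-m/D)$.

*Width two.* The forest is a spanning tree. Choose a vertex whose removal leaves components of sizes $m_i\le D/2$, and let $c_i$ be the coefficient of the edge leading to component $i$. The indicator of that component gives $c_i^2\ge\sigma_{\min}^2m_i/2$. The indicator of the vertex gives $\sum_ic_i^2\le\sigma_{\max}^2(D-1)/D$. Since $\sum_im_i=D-1$, the first claim follows.

*Load two.* Assume $D>6$. The matrix has at most $2D$ nonzero entries, and each row has at least two. So all but at most two rows are edges, and the forest consists of at most three paths. One path has at least $D/3$ vertices. Let $y$ be the indicator of $m=\lceil D/3\rceil-2$ consecutive interior vertices of it. These parts occur only in edges of the path. Hence $Ay$ has two nonzero entries, each with square at most $\sigma_{\max}^2/2$. It follows that $\kappa^2\ge m(1-m/D)\ge2(D-6)/9$. ∎

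### 3.3 Nearly isometric coordinates

To bring the distortion close to one, we let each layer record its own contrasts together with the mean of the preceding, much smaller layer. On the layer means this acts as a shift operator.

**Theorem 3.3 (Near-isometry with bounded width and load).** *For all integers $D\ge2$ and $m\ge50$ there is a coordinate system with $s(A)\le2m+1$, $\ell(A)\le4m^2$, and all singular values within $7/\sqrt m$ of $1$.*

*Proof.* *Step 1: Layers.* If $D\le m$, take $A=V_D^\top$. Otherwise let $r\ge1$ be the largest integer with $g=1+m+\dots+m^r\le D$. Put $h=\lfloor D/g\rfloor$, so that $1\le h\le m$. Use layers of sizes $n_t=hm^t$ for $t<r$, and $n_r=hm^r+D-hg$. As $D-hg<2m^r$, each ratio $\rho_t=n_t/n_{t-1}$ lies in $[m,3m]$. Put $u_t=\mathbf 1/\sqrt{n_t}\in\mathbb R^{n_t}$.

Give each part of layer $t\ge1$ a parent in layer $t-1$, so that each parent $b$ has $c_b\in\{\lfloor\rho_t\rfloor,\lceil\rho_t\rceil\}$ children. Let $W_t\in\mathbb R^{n_t\times n_{t-1}}$ have entry $\sqrt{\rho_t}/c_b$ in position $(a,b)$ when $a$ is a child of $b$, and zero elsewhere. Then $u_t^\top W_t=u_{t-1}^\top$ and $\|W_t\|\le\sqrt2$. The entries of $W_t\mathbf 1$ lie in $[0,2/\sqrt m]$.

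*Step 2: The coordinates.* Take $P_t$ from Lemma 2.4 with $n=n_t$ and $d=m$, and put $E_t=\operatorname{diag}(P_tW_t\mathbf 1)$. Define $z=Ay$ by
$$z_0=V_h^\top y_0,\qquad z_t=(I-P_t-E_t)y_t+P_tW_ty_{t-1}\quad(1\le t\le r).$$
There are $D-1$ rows, each summing to zero. The width is at most $2m+1$, and the load is at most $m+1+3m^2\le4m^2$.

*Step 3: Singular values.* Let $A^0$ arise from $A$ by replacing $P_t$ with $u_tu_t^\top$ and $E_t$ with $0$. Then
$$\|A^0y\|^2=\sum_{t=0}^r\bigl(\|y_t\|^2-(u_t^\top y_t)^2\bigr)+\sum_{t=1}^r(u_{t-1}^\top y_{t-1})^2=\|y\|^2-(u_r^\top y_r)^2.$$
So all $D-1$ singular values of $A^0$ equal $1$. Both $\|P_t-u_tu_t^\top\|$ and $\|E_t\|$ are at most $2/\sqrt m$. Treating the diagonal and subdiagonal blocks separately gives $\|A-A^0\|\le(4+2\sqrt2)/\sqrt m<7/\sqrt m<1$. Weyl's inequality completes the proof. ∎

## 4 The price of isometry

Theorem 3.3 attains distortion $1+\eta$ with width of order $\eta^{-2}$, the order familiar from expander graphs. The true exponent is $1$.

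### 4.1 The trade-off between width and distortion

**Theorem 4.1 (Price of isometry).**

(i) *For $\eta\ge0$, every coordinate system with $\kappa(A)\le1+\eta$ has*
$$s(A)\ge(\eta^2+1/D)^{-1/2}.$$
*In particular, every ilr system has width at least $\sqrt D$.*

(ii) *For every $\gamma>0$ there is $C_\gamma$ such that, for all $D\ge2$ and $\eta\in(0,1]$, some coordinate system has $\kappa(A)\le1+\eta$ and*
$$s(A)\le C_\gamma\,\eta^{-1-\gamma}.$$

*Proof of (i).* Scale $A$ so that $\sigma_{\min}^2+\sigma_{\max}^2=2$, and put $E=I-A^\top A$. Then $E\mathbf 1=\mathbf 1$. The other eigenvalues of $E$ have modulus at most $(\kappa^2-1)/(\kappa^2+1)\le\eta$, so $\|E\|_F^2\le1+D\eta^2$. Every part occurs in some row of $A$, so $E_{ab}=0$ unless parts $a$ and $b$ share a row. Hence $E$ has at most $Ds^2$ nonzero entries. By the Cauchy–Schwarz inequality,
$$D^2=(\mathbf 1^\top E\mathbf 1)^2\le Ds^2(1+D\eta^2).\qquad∎$$

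For (ii) we substitute an expander matrix $P$ into a polynomial. The polynomial $1-w^N$ vanishes at $w=1$ and equals $1+O(w^N)$ near zero, but its degree $N$ leads back to width $\eta^{-2}$. We need the same effect with half the degree, and matrix coefficients make this possible.

### 4.2 A matrix polynomial of half the degree

**Lemma 4.2.** *Let $N$ be a positive multiple of $4$. For some $k$ there is a $k\times k$ matrix $F$ over $\mathbb R[w]$, of degree at most $N/2+2$, such that*
$$F^\top F\equiv I\pmod{w^N}$$
*and $F(1)^\top F(1)$ is an orthogonal projection of rank $k-1$.*

*Proof.* Put $g=w^N(1-w)^2$ and $m=N/2+1$, so that $\deg g=2m$. Call a matrix $Q=I+gR$, of any size, *admissible* if $R$ is symmetric over $\mathbb R[w]$, has degree at most $2$, and is positive semidefinite for all real $w$. Let $\Gamma$ be the set of nonzero $f\in\mathbb R(w)$ such that $f\det Q$ is a square in $\mathbb R(w)$ for some admissible $Q$. This set contains the nonzero squares and the determinants of admissible matrices. Taking direct sums shows that it is closed under products.

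For $\zeta$ in the open upper half-plane put $\pi_\zeta=(w-\zeta)(w-\bar\zeta)$. We claim that
$$\pi_\zeta\pi_{\zeta'}\in\Gamma\qquad\text{for all }\zeta,\zeta'.\tag{2}$$
The condition in (2) defines an equivalence relation, and the half-plane is connected. It therefore suffices to fix $\zeta$ and prove (2) for all $\zeta'$ near $\zeta$. Steps 1–3 do this.

*Step 1: A determinant with a large square factor.* Put $M=\deg g^m=2m^2$ and $r=M+1$. Let $\zeta_0=\zeta$ and $\zeta_1=\dots=\zeta_M=\mathrm i$. Choose real polynomials $a_j$ of degree at most $1$ with $a_j(\zeta_j)=-1/g(\zeta_j)$, and put $\rho_j=a_j+c_j\pi_{\zeta_j}$. Choose the constants $c_0,c_1,\dots$ successively so large that, for all real $w$,
$$\rho_0\ge1+w^2,\qquad\rho_{j+1}-\rho_j\ge1+w^2.\tag{3}$$
Each $1+g\rho_j$ is divisible by $\pi_{\zeta_j}$. Hence
$$p:=\prod_{j=0}^M(1+g\rho_j)=\pi_\zeta h^2f,\qquad h=(1+w^2)^{M/2},$$
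for some real polynomial $f$. The polynomial $p$ has degree $r(2m+2)$. It is the determinant of a diagonal admissible matrix, so $p\in\Gamma$.

*Step 2: Moving one root.* The polynomial $\pi_\zeta h$ has no real zero, so multiplication by $2\pi_\zeta h$ is invertible on $\mathbb R[w]/(g^m)$. By the implicit function theorem, for $\zeta'$ near $\zeta$ there is a real polynomial $\xi$ of degree less than $M$ such that
$$\pi_{\zeta'}(h+\xi)^2\equiv\pi_\zeta h^2\pmod{g^m},$$
and $\xi\to0$ as $\zeta'\to\zeta$. Put $\tilde p=\pi_{\zeta'}(h+\xi)^2f$. Then $\tilde p-p$ is divisible by $g^m$ and has degree at most $r(2m+2)$. Repeated division by $g$ gives
$$\tilde p-p=\sum_{j=m}^rb_jg^j,$$
with $\deg b_j<2m$ for $j<r$ and $\deg b_r\le2r$. Thus $\deg b_j\le2j$ for every $j$. The $b_j$ depend linearly on $\tilde p-p$, so they tend to zero as $\zeta'\to\zeta$.

*Step 3: The perturbed polynomial is a determinant.* Consider
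$$\chi(w,t)=\prod_{j=0}^M(t+\rho_j(w))+\sum_{j=m}^rb_j(w)\,t^{r-j},$$
which is monic of degree $r$ in $t$. For real $w$, substitute $t=(1+w^2)\tau$ and divide by $(1+w^2)^r$. The product becomes $\prod_j(\tau+\hat\rho_j)$, where $\hat\rho_j=\rho_j/(1+w^2)$. These numbers are bounded in $w$. By (3) they are at least $1$ and at least $1$ apart. So the product has opposite signs, and modulus at least $2^{-r}$, at the two points $\tau=-\hat\rho_j\pm\frac12$.

Since $\deg b_j\le2j$, the rescaled sum tends to zero at these points as $\zeta'\to\zeta$, uniformly in $w$. For $\zeta'$ near $\zeta$, the polynomial $\chi(w,\cdot)$ therefore has $r$ negative roots for every real $w$, all of size $O(1+w^2)$.

By Lemma 2.5, $\chi=\det(tI+R)$ with $R$ symmetric over $\mathbb R[w]$. The eigenvalues of $R(w)$ are positive and $O(1+w^2)$. So $R$ has degree at most $2$, and $I+gR$ is admissible. Its determinant is $g^r\chi(w,1/g)=\tilde p$. Hence $p\tilde p\in\Gamma$. As $p\tilde p$ is $\pi_\zeta\pi_{\zeta'}$ times a square, (2) follows.

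*Step 4: Factorisation.* Let
$$q=1-(N+2)w^{N+1}+(N+1)w^{N+2}.$$
Then $q(1)=0$ and $q'=(N+1)(N+2)w^N(w-1)$. So $q$ has a zero of order two at $1$ and is positive elsewhere on $\mathbb R$. It is therefore a positive multiple of $(1-w)^2$ times $N/2$ factors $\pi_\zeta$. Since $N/2$ is even, (2) gives $q\in\Gamma$.

Choose an admissible $Q$ such that $q\det Q$ is a square in $\mathbb R(w)$, and hence in $\mathbb R[w]$. By Lemma 2.6, $q\oplus Q=F^\top F$ with $F$ square. The diagonal entries of $q\oplus Q$ have degree at most $N+4$ and are the sums of squares of the columns of $F$. Hence $\deg F\le N/2+2$. Finally, $q\oplus Q\equiv I\pmod{w^N}$, and its value at $1$ is $0\oplus I$. ∎

### 4.3 Tightness of the exponent

*Proof of Theorem 4.1(ii).* Choose a multiple $N$ of $4$ with $4/N\le\gamma$, and take $F$ and $k$ from Lemma 4.2. All constants below depend only on $N$. Multiplying $F$ on both sides by constant orthogonal matrices, we may assume that $F(1)=I-uu^\top$ with $u=\mathbf 1/\sqrt k$. There is $C_1\ge1$ such that, for $|w|\le1$, the singular values of $F(w)$ lie within $C_1|w|^N$ of $1$.

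If $D\le k/\eta$, any ilr system will do. Otherwise write $D=kn+h$ with $n\ge1$ and $1\le h\le k$. Put
$$\theta=\sqrt{h/D}\le\sqrt\eta,\qquad\tilde F(w)=F(w)+\theta w^{N/2}uu^\top=\sum_j\tilde F_jw^j.$$
Let $d$ be the least positive integer with $(2/\sqrt d)^N\le\eta/(36C_1)$. Then $4\le d\le C_2\eta^{-2/N}$. For $|w|\le2/\sqrt d$, the singular values of $\tilde F(w)$ lie within $\eta/36+\eta/6\le\eta/3$ of $1$.

Let $P$ be the symmetric part of the $n\times n$ matrix of Lemma 2.4, and put $G=\sum_j\tilde F_j\otimes P^j$. In an orthonormal eigenbasis of $P$, the matrix $G$ is the direct sum of the $\tilde F(w)$ over the eigenvalues $w$ of $P$. The eigenvector $\mathbf 1$ contributes $\tilde F(1)=I-(1-\theta)uu^\top$, and all other eigenvalues satisfy $|w|\le2/\sqrt d$. Thus $G\mathbf 1=G^\top\mathbf 1=\theta\mathbf 1$, and the singular values of $G$ on $\mathbf 1^\perp$ lie within $\eta/3$ of $1$. Define
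$$A=\begin{pmatrix}G&-(\theta/h)\mathbf 1_{kn}\mathbf 1_h^\top\\0&V_h^\top\end{pmatrix}.$$
It has $D-1$ rows, $A\mathbf 1=0$, and
$$AA^\top=\bigl(GG^\top+(\theta^2/h)\mathbf 1\mathbf 1^\top\bigr)\oplus I_{h-1}.$$
The eigenvalue of the first block on $\mathbf 1$ is $\theta^2(1+kn/h)=1$. Hence $\kappa(A)\le(1+\eta/3)/(1-\eta/3)\le1+\eta$.

Each row of $P$ has at most $2d$ nonzero entries, so
$$s(A)\le k+k\sum_{j\le N/2+2}(2d)^j\le C_3\,\eta^{-1-4/N}.\qquad∎$$

## 5 Equivalence with cellwise contamination in $\mathbb R^{D-1}$

### 5.1 Reduction in both directions

For a coordinate system $A$ define the bijections
$$\Phi:\mathcal S^D\to\mathbb R^{D-1},\quad\Phi(x)=A\ln x,\qquad\qquad\Psi:\mathbb R^{D-1}\to\mathcal S^D,\quad\Psi(z)=\mathcal C\exp(A^\top z).$$

**Theorem 5.1 (Equivalence).** *If $A$ has width and load at most $s$, then each of $\Phi$ and $\Psi$ carries $\mathrm W(\varepsilon)$ into $\mathrm W(s\varepsilon)$ and $\mathrm I(\varepsilon)$ into $\mathrm I(s\varepsilon^{1/s})$. In particular, for every $n$ and $D$ there are maps of distortion at most $144$, in both directions, that carry*
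$$\mathrm W(\varepsilon)\ \text{into}\ \mathrm W(3\varepsilon)\qquad\text{and}\qquad\mathrm I(\varepsilon)\ \text{into}\ \mathrm I(3\varepsilon^{1/3}).$$
*For coordinate systems whose distortion is bounded in $D$, neither the factor $3$ for model W nor the exponent $1/3$ for model I can be improved.*

*Proof.* For either map, each output cell uses at most $s$ input cells of its row, and each input cell is used at most $s$ times. An output cell is altered only if one of its inputs is. Closure plays no part, because $A\mathbf 1=0$.

*Model W.* An output column uses at most $s$ input columns, so at most $s\varepsilon n$ of its cells are altered.

*Model I.* This is an instance of domination by product measures (Liggett, Schonmann and Stacey 1997), which has a direct proof here. Write each $B_{ij}$ as a product of $s$ independent Bernoulli variables, each with success probability at most $\varepsilon^{1/s}$. These factors can be generated from the pattern and outside randomness, so they are independent of the clean data. Assign a different factor of $B_{ij}$ to each output cell that uses cell $(i,j)$. Mark an output cell if one of its factors equals $1$.

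The marks depend on disjoint sets of factors, so they are independent, and each has probability at most $s\varepsilon^{1/s}$. If $B_{ij}=1$, all its factors equal $1$. Hence every altered output cell is marked.

*Optimality.* By Proposition 3.2, for large $D$ some coordinate involves at least three parts, and some part enters at least three coordinates. Corrupting three such parts in disjoint sets of rows alters the coordinate in $\min(n,3\lfloor\varepsilon n\rfloor)$ rows. Corrupting such a part alone, with probability $\varepsilon$, alters three given cells at once. A target rate $\varepsilon'$ in model I must therefore satisfy $\varepsilon'^3\ge\varepsilon$. ∎

The same argument shows that the width is exactly the factor by which $\Phi$ amplifies worst-case contamination. By Theorem 4.1, this factor is at least $\sqrt D$ for every ilr system. At distortion $1+\eta$, its optimal value uniformly in $D$ is $\eta^{-1-o(1)}$.

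### 5.2 Minimax risk and breakdown

Fix any class $\mathcal F$ of distributions on $\mathbb R^{D-1}$. In the Euclidean problem, the clean observations are $n$ independent copies of $\mu+\Lambda\xi$. Here the law of $\xi$ lies in $\mathcal F$, the vector $\mu$ is arbitrary, and the square matrix $\Lambda$ has singular values in $[1/\tau,\tau]$. In the compositional problem, the same is assumed of $\operatorname{ilr}(x)$. The parameter is $\vartheta=(\mu,\Sigma)$ with $\Sigma=\Lambda\Lambda^\top$.

An invertible matrix $G$ acts by $G\vartheta=(G\mu,G\Sigma G^\top)$. Let $L\ge0$ be any loss with $L(G\hat\vartheta,G\vartheta)=L(\hat\vartheta,\vartheta)$. Examples are the Mahalanobis error of $\hat\mu$, and the operator or Frobenius norm of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$. Write $\mathcal R^{E}(\varepsilon,\tau)$ and $\mathcal R^{S}(\varepsilon,\tau)$ for the Euclidean and compositional minimax risks under $\mathrm W(\varepsilon)$.

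**Corollary 5.2 (Transfer of minimax risk).** *For all $n$, $D$, $\mathcal F$, $L$, $\varepsilon$ and $\tau\ge1$,*
$$\mathcal R^S(\varepsilon,\tau)\le\mathcal R^E(3\varepsilon,12\tau),\qquad\mathcal R^E(\varepsilon,\tau)\le\mathcal R^S(3\varepsilon,12\tau).$$
*For every $\eta>0$, the number $12$ may be replaced by $1+\eta$ if $3$ is replaced by a constant depending only on $\eta$.*

*Proof.* Scale the system of Theorem 3.1 so that its singular values lie in $[1/12,12]$. The matrix $G=AV_D$ has the same singular values, and
$$\Phi(x)=G\operatorname{ilr}(x),\qquad\operatorname{ilr}(\Psi(z))=G^\top z.$$
By Theorem 5.1, $\Phi$ sends a $\mathrm W(\varepsilon)$-contaminated compositional sample with parameters $(\mu,\Lambda)$ to a $\mathrm W(3\varepsilon)$-contaminated Euclidean sample with parameters $(G\mu,G\Lambda)$. The singular values of $G\Lambda$ lie in $[1/(12\tau),12\tau]$. Apply any Euclidean estimator $\hat\vartheta$ to the image and report $G^{-1}\hat\vartheta$. The loss is unchanged, which gives the first inequality.

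The second inequality follows in the same way from $\Psi$ and $G^\top$. For the last statement, use Theorem 3.3 in place of Theorem 3.1. ∎

*Remark 5.3 (Other losses and breakdown).* The same proof covers the Aitchison error of the centre, and the operator or Frobenius error of $\hat\Sigma$. The risks are then multiplied by at most $12$ and $144$, respectively. If a Euclidean estimator does not break down under $\mathrm W(\varepsilon)$ at the image of a sample, the transferred estimator does not break down under $\mathrm W(\varepsilon/3)$ at that sample. For instance, the cellwise minimum covariance determinant of Raymaekers and Rousseeuw (2024) keeps a breakdown guarantee independent of $D$. Transforming the sample takes $O(nD)$ operations.

### 5.3 Independent contamination in high dimension

The cube root in Theorem 5.1 is unavoidable for a fixed coordinate system of bounded distortion. Randomisation removes it. We estimate the scale of each row robustly, much as sequencing counts are normalised (Anders and Huber 2010). This leaves a small error in every cell of the row. Adding noise then converts that error into rare, independently placed outliers. The use of randomisation to pass between models follows the spirit of Brennan, Bresler and Huleihel (2018).

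**Theorem 5.4 (Randomised reduction).** *Let the $\operatorname{clr}(x_i)$, $i\le n$, be independent $N(\mu,\Sigma)$ vectors in $\mathbb R^D$ with $\|\Sigma\|\le1$. For $\alpha\in(0,1)$ put*
$$\delta=\sqrt{\frac{\ln(5(n+D)/\alpha)}{\min(n,D)}},$$
*and assume $\varepsilon,\delta\le1/200$. Let $\Delta=60\delta$ under $\mathrm M(\varepsilon)$, and $\Delta=108(\varepsilon+\delta)$ under $\mathrm I(\varepsilon)$.*

*For every $\sigma>\Delta$ there is a randomised map of the observed sample, depending only on $\Delta$ and $\sigma$, with the following property. Under a suitable coupling, its output equals, with probability at least $1-\alpha$, an $\mathrm I(\varepsilon+\Delta/\sigma)$-contamination of the Euclidean sample*
$$\operatorname{clr}(x_i)-t_0\mathbf 1+\sigma\xi_i,\qquad i\le n.$$
*Here $t_0$ is a constant, and the $\xi_i$ are independent $N(0,I_D)$ vectors, independent of the $x_i$.*

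*Proof.* *Step 1: A location estimate.* Let $\psi(t)=\max(-1,\min(t,1))$ be Huber's (1964) score. For $v\in\mathbb R^N$, let $\operatorname{loc}(v)$ be the midpoint of the interval of zeros of $t\mapsto\sum_j\psi(v_j-t)$. This function is monotone and translation equivariant, and hence $1$-Lipschitz in the maximum norm.

Let $g$ be a centred Gaussian vector whose covariance has norm at most $2$. Let $e$ be independent of $g$, with independent entries that are each nonzero with probability at most $2\varepsilon$. Put
$$\hat f(t)=\frac1N\sum_j\psi(g_j+e_j-t),\qquad f=\mathbb E\hat f.$$
Then $|f(0)|\le2\varepsilon$. On $[-\frac12,\frac12]$, the function $f$ decreases at rate at least $(1-2\varepsilon)\Pr(|N(0,2)|<\frac12)>\frac14$. So $f$ has a unique zero $t_*$, and $|t_*|\le8\varepsilon$.

For fixed $t$, the conditional mean $\mathbb E[\hat f(t)\mid g]$ is a $\sqrt{2/N}$-Lipschitz function of a standard Gaussian vector. Apply Gaussian concentration to it, and Hoeffding's inequality given $g$. A deviation of $\hat f(t)$ from $f(t)$ by $4\delta$ in a given direction then has probability at most $2e^{-N\delta^2}$. Evaluating at $t_*\pm20\delta$ shows that, with probability at least $1-4e^{-N\delta^2}$,
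$$|\operatorname{loc}(g+e)-t_*|\le20\delta.\tag{4}$$

Now take $e=0$, so that $t_*=0$, and put $\beta=2(\varepsilon+\delta)$. Changing at most $\beta N$ entries changes $\hat f$ by at most $2\beta$. Evaluating at $\pm(20\delta+8\beta)$ shows that, with the same probability, every such modification $\tilde g$ of $g$ satisfies
$$|\operatorname{loc}(\tilde g)|\le36(\varepsilon+\delta).\tag{5}$$

*Step 2: The row scales.* Put $y_{ij}=\operatorname{clr}_j(x_i)+e_{ij}$. Each row $y_i$ is observed up to an additive constant. Define
$$\hat\nu_j=\operatorname{loc}\bigl((y_{ij}-y_{i1})_{i\le n}\bigr),\qquad\hat\mu=H\hat\nu,\qquad\hat a_i=\operatorname{loc}(y_i-\hat\mu).$$
The differences $y_{ij}-\hat a_i$ can be computed from the observed compositions.

Under $\mathrm M(\varepsilon)$, apply (4) to the $D$ columns $(y_{ij}-y_{i1}-\mu_j+\mu_1)_{i\le n}$ and the $n$ rows $y_i-\mu$. For the columns $t_*=0$, because $e_{ij}-e_{i1}$ is symmetric. For the rows, $t_*$ takes one common value $t_0$.

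Under $\mathrm I(\varepsilon)$, a given row or column of the pattern has a marked fraction above $\varepsilon+\delta$ with probability at most $e^{-2\min(n,D)\delta^2}$. Outside these events, apply (5) instead and put $t_0=0$.

In both cases, with probability at least $1-5(n+D)e^{-\min(n,D)\delta^2}=1-\alpha$,
$$|\hat\nu_j-\mu_j+\mu_1|\le\Delta/3,\qquad|\operatorname{loc}(y_i-\mu)-t_0|\le\Delta/3\qquad\text{for all }i,j.$$
On this event $\|\hat\mu-\mu\|_\infty\le2\Delta/3$, and so $|\hat a_i-t_0|\le\Delta$ for all $i$.

*Step 3: Adding noise.* Put $\lambda=\Delta/\sigma$. The map outputs $y_{ij}-\hat a_i$ plus independent $N(0,\sigma^2(1+\lambda))$ noise in each cell. Given the clean data and their contamination, the output is $y_{ij}-t_0+\sigma Z_{ij}$. Here the $Z_{ij}$ are independent $N(a_i,1+\lambda)$ variables with $a_i=(t_0-\hat a_i)/\sigma$.

On the event of Step 2 we have $|a_i|\le\lambda$. The ratio of the $N(a_i,1+\lambda)$ density to the standard normal density then has minimum
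$$(1+\lambda)^{-1/2}e^{-a_i^2/(2\lambda)}\ge e^{-\lambda}\ge1-\lambda.$$
Hence $N(a_i,1+\lambda)=(1-\lambda)N(0,1)+\lambda G_i$ for some distribution $G_i$.

Take $\xi_{ij}\sim N(0,1)$ and $B'_{ij}\sim\operatorname{Bernoulli}(\lambda)$, independent of each other, of the data and of their contamination. On the event of Step 2, realise $Z_{ij}$ as $\xi_{ij}$ when $B'_{ij}=0$, and as a fresh draw from $G_i$ otherwise. The output then agrees with the stated sample outside the pattern $\max(B_{ij},B'_{ij})$. This pattern has independent entries with rate at most $\varepsilon+\lambda$, and it is independent of $(x_i,\xi_i)_{i\le n}$. ∎

*Remark 5.5 (Interpretation).* Under $\mathrm M(\varepsilon)$, let $\delta\to0$ and take $\sigma=\sqrt\delta$. The contamination rate becomes $\varepsilon+o(1)$ and the covariance becomes $\Sigma+o(1)I$, while column $j$ still represents part $j$. Under $\mathrm I(\varepsilon)$ with $\delta\le\varepsilon$, a constant $\sigma$ multiplies the rate by a constant. In the other direction, $z\mapsto\mathcal C\exp(z,0,\dots,0)$ embeds $\mathbb R^p$ in $\mathcal S^{2p}$ with distortion at most $\sqrt2$, and carries $\mathrm I(\varepsilon)$ into itself.

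## 6 Discussion

Scale invariance alone does not make sparse contamination dense. Exact isometry forces a coordinate that involves at least $\sqrt D$ parts, and a restriction to pairwise log-ratios forces distortion at least of order $\sqrt D$. Three-part log-ratios avoid both losses. Up to absolute constants in the contamination rate and the conditioning, the limits of estimating location and scatter under worst-case cellwise contamination are therefore the same on the simplex as in Euclidean space. The constants do not depend on $D$, so the result covers the high-dimensional regime left open by Templ (2026).

### Assumptions and limitations

(a) **Dependent outlying values.** Our target models restrict the positions of outliers and leave their values free. Euclidean guarantees that require independent outlying values do not transfer automatically. Templ's non-equivalence theorem concerns independent additive errors in ilr coordinates, and is not contradicted.

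(b) **Constants.** The bound $144$ is not optimised. It improves on the distortion of the additive log-ratio only for $D>144^2$. The constant $C_\gamma$ is not explicit. We do not know whether $\gamma=0$ is possible in Theorem 4.1(ii), or whether the load can be made as small as the width there.

(c) **Structure that is not preserved.** The sparse coordinates depend on an ordering of the parts. They do not preserve entrywise losses or zero patterns of a covariance matrix. Principal components should be computed after a scatter estimate has been transformed back.

(d) **The randomised reduction.** Theorem 5.4 assumes Gaussian log-ratios, a known bound on the covariance, and small $\varepsilon$ and $\delta$. Theorem 5.1 and Corollary 5.2 hold for arbitrary distributional shapes, sample sizes and dimensions.

## References

Aitchison, J. (1986). *The Statistical Analysis of Compositional Data*. Chapman & Hall.

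Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Anders, S. and Huber, W. (2010). Differential expression analysis for sequence count data. *Genome Biol.* 11, R106.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 1704–1721.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.

Cheon, G.-S. and Shader, B. L. (2000). Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.* 101, 63–76.

Cohen, M. B. (2016). Ramanujan graphs in polynomial time. *Proc. FOCS*.

Egozcue, J. J., Pawlowsky-Glahn, V., Mateu-Figueras, G. and Barceló-Vidal, C. (2003). Isometric logratio transformations for compositional data analysis. *Math. Geol.* 35, 279–300.

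Greenacre, M., Grunsky, E., Bacon-Shone, J., Erb, I. and Quinn, T. (2023). Aitchison's compositional data analysis 40 years on: a reappraisal. *Statist. Sci.* 38, 386–410.

Hanselka, C. (2017). Characteristic polynomials of symmetric matrices over the univariate polynomial ring. *J. Algebra* 487, 340–356. Numbering as in arXiv:1610.06634.

Hanselka, C. and Sinn, R. (2019). Positive semidefinite univariate matrix polynomials. *Math. Z.* 292, 83–101. Numbering as in arXiv:1707.08261.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Hubert, M., Raymaekers, J. and Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.

Lee, Y. T., Peng, R. and Spielman, D. A. (2015). Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204.

Liggett, T. M., Schonmann, R. H. and Stacey, A. M. (1997). Domination by product measures. *Ann. Probab.* 25, 71–95.

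Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *Proc. ICML*.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47, 2488–2509.

Raymaekers, J. and Rousseeuw, P. J. (2024). The cellwise minimum covariance determinant estimator. *J. Amer. Statist. Assoc.* 119, 2610–2621.

Rieser, C., Fačevicová, K. and Filzmoser, P. (2023). Cell-wise robust covariance estimation for compositions, with application to geochemical data. *J. Geochem. Explor.* 253, 107299.

Srivastava, N. and Trevisan, L. (2018). An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *Proc. SODA*.

Templ, M. (2026). Log-ratio propagation on the simplex: a theory of cellwise contamination for compositional data. arXiv:2605.31345.

Walach, J., Filzmoser, P., Kouřil, Š., Friedecký, D. and Adam, T. (2020). Cellwise outlier detection and biomarker identification in metabolomics based on pairwise log ratios. *J. Chemometrics* 34, e3182.

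Yamada, D., Zhang, Q., Pence, T., Bendlin, B. B., Rey, F. and Singh, V. (2026). Tree-structured orthonormal decomposition of the Aitchison simplex. arXiv:2606.11646.
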